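# How Many Bits Does a Timestamp Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of delayed information is earned by a receiver who is told a past state of a Markov world together with its exact age. How much of the age does the receiver need? We replace the age by a label and ask how many labels it takes to lose at most $\varepsilon$ of the value at every age. The answer is bounded in terms of $\varepsilon$ and the number of states $N$, however slowly the world mixes and however many actions there are. Its worst case obeys a trichotomy. A general world needs $\exp((1-\varepsilon+o(1))\sqrt{N\log N})$ labels. A reversible world needs $\Theta(\log N/\log\log N)$, and a lazy reversible world needs $\Theta(\sqrt{\log N})$. The first law rests on a structure theorem: in every ergodic chain, each state of non-negligible mass has a local period, along which its forecasts travel only a polynomial distance over all time. The other two laws use fewer labels than it takes to approximate the receiver's beliefs. They are attained by a receiver who deliberately makes the report older.

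## 1 Introduction

Howard (1966) values a signal by the reward it adds to a decision. Szpankowski (2026) applies this to a report $S_{t-d}$ on a Markov world that is acted on in state $S_t$. He obtains a value curve $\mathcal V_\Phi(d)$ and shows that the best use of a report changes with its age. In that theory the receiver knows $d$, even when the delay is random (his Appendix C.8). But the age has to be communicated too, and it ranges over all the integers. Suppose it is written into a short header by a network that does not read the report. How long must the header be? Equivalently, how many decision rules must the receiver keep in order to have a good one for every age?

Timestamps have been compared with their absence in admission control (Bond and Khilji, 2026) and in strategic disclosure (Kolb and Zhou, 2026). Liyanaarachchi et al. (2026) approximate the MAP estimate of a Markov source by an estimator with finitely many stages in the age. The closest counting results come from automata theory. The volume argument of Rabin (1963) gives bounds exponential in $N$. For unary probabilistic automata with an isolated cutpoint, Milani and Pighizzini (2001) show that the eventual period is at most $e^{O(\sqrt{N\log N})}$, that this is tight, and that the transient has no bound in terms of $N$. In an ergodic world the eventual period is one, and all the value lies in the transient. For reversible chains, Shkolnikov (2012) and Norris et al. (2014) control the evolution of $K^d(s,\cdot)$ without a spectral gap, by quantities of order $\log N$ when $\pi$ is uniform. To our knowledge, the number of age labels that a decision needs has not been determined before.

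Two facts drive our answer. First, a receiver can add any chosen amount to the age of a report without knowing that age, by running the chain backward from it. This costs little wherever the value curve is flat. Second, an aperiodic chain can imitate a periodic one for arbitrarily long, but the periods that matter fit on disjoint cycles, so they sum to at most $N$.

**Contributions.** (i) A definition of a sufficient timestamp, and the trichotomy (Section 2). (ii) A reduction by deliberate aging (Section 3). (iii) Bounds on how well a reversible world distinguishes nearby ages, including a zero–two law that takes effect after $\log N/\log\log N$ steps (Section 4). (iv) Local periods for every ergodic chain, and an $O(\log N)$-bit stamp for a sender who may read the report (Section 5). (v) Matching lower bounds (Section 6).

## 2 Setup

A *world* is a stationary, irreducible, aperiodic chain on a set $\mathcal S$ of at most $N$ states, with kernel $K$ and stationary law $\pi$. It is *lazy* if $K(s,s)\ge\frac12$ for all $s$. Logarithms are natural, and $H=H(\pi)\le\log N$ is the entropy of $\pi$. We ignore the trivial one-state world.

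A *decision* is $\Phi(b)=\max_{a\in\mathcal A}\langle b,r_a\rangle$, with $\mathcal A$ finite and $r_a\in[0,1]^{\mathcal S}$. Its delayed value
$$\mathcal V_\Phi(d)=\mathbb E_{s\sim\pi}\Phi(K^d(s,\cdot))-\Phi(\pi)$$
lies in $[0,1]$ and decreases to $0$ (Szpankowski, 2026, Theorem 1).

A *rule* $\xi(a\mid s)$ chooses a random action from the report alone. At age $d$ it earns
$$W_\xi(d)=\sum_{s,a}\pi(s)\,\xi(a\mid s)\,(K^dr_a)(s).$$
The best rule for age $d$ earns $W^*(d)=\Phi(\pi)+\mathcal V_\Phi(d)$.

**Definition 1 (Sufficient stamp).** A map $\sigma:\{0,1,2,\dots\}\to\{1,\dots,M\}$ is an *$\varepsilon$-sufficient stamp* if there are rules $\xi_1,\dots,\xi_M$ with
$$W_{\xi_{\sigma(d)}}(d)\ge W^*(d)-\varepsilon\qquad\text{for all }d\ge0.$$
Let $M_\varepsilon(K,\Phi)$ be the least possible $M$.

Such a stamp delivers value at least $\mathbb E\,\mathcal V_\Phi(D)-\varepsilon$ for every random delay $D$ independent of the world. For a class of worlds, let $M_\varepsilon(N)$ be the supremum of $M_\varepsilon(K,\Phi)$ over all decisions and all worlds in the class with at most $N$ states.

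**Theorem 1 (Timestamp trichotomy).** *Fix $0<\varepsilon<1$ and let $N\to\infty$.*

(G) **General worlds.** $\log M_\varepsilon(N)=(1-\varepsilon+o(1))\sqrt{N\log N}$.

(R) **Reversible worlds.** $M_\varepsilon(N)=\Theta_\varepsilon(\log N/\log\log N)$.

(L) **Lazy reversible worlds.** $M_\varepsilon(N)=\Theta_\varepsilon(\sqrt{\log N})$.

*The lower bounds hold even if the loss is only averaged over a known delay law, uniform on a suitable finite interval.*

Sections 3–5 prove the upper bounds, and Section 6 proves the lower bounds. Write $P_d(s,s')=\pi(s)K^d(s,s')$ and $\rho(d,d')=\|P_d-P_{d'}\|_{\rm TV}$. Rewards lie in $[0,1]$ and $K$ contracts total variation, so
$$|W_\xi(d)-W_\xi(d')|\le\rho(d,d'),\qquad \rho(d+1,d'+1)\le\rho(d,d').\tag{1}$$

## 3 Aging a report on purpose

The obvious way to build a stamp is to group ages that are close in $\rho$. This cannot give (R) or (L).

**Example 1 (Many beliefs).** On $\{0,1\}^k$, at each step resample coordinate $j$ with probability $m^{-2j}$, and hold with the remaining probability. As the integer $m$ grows, the kernel at age $d_j=m^{2j+1}$ tends to the one that resamples coordinates $1,\dots,j$ and keeps the others. Hence $\rho(d_i,d_j)\to1-2^{-|i-j|}$. This lazy reversible world has $\log_2N$ ages that are pairwise far apart.

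The next result needs closeness only at the oldest age of each flat stretch of the value curve.

**Theorem 2 (Deliberate aging).** *Let $q,n\ge1$ be integers. Suppose that $\rho(b,b+qu)\le\varepsilon/2$ for all integers $u\ge0$ and $b\ge nu$. Then every decision has $M_\varepsilon(K,\Phi)\le1+2qn/\varepsilon$.*

*Proof.* The ages with $\mathcal V_\Phi(d)\le\varepsilon/2$ share one label, on which the receiver ignores the report and earns $\Phi(\pi)$. The other ages fall into at most $2/\varepsilon$ finite windows
$$\{d:\ j\varepsilon/2<\mathcal V_\Phi(d)\le(j+1)\varepsilon/2\},\qquad j\ge1.$$
Fix a nonempty window, let $b$ be its largest age, and put $U=\lfloor b/n\rfloor$. Since $n(U+1)\ge b+1$, the set $\{0,\dots,b\}$ is covered by at most $qn$ blocks $\{c,c+q,\dots,c+qU\}$ with $0\le c\le b$. Label an age by its window and a block containing it.

On the block starting at $c$, the receiver runs the time-reversed chain for $b-c$ steps from the report. It then applies the best rule for age $b$ to the resulting state $\tilde s$. If the true age is $d=c+qu$, the pair $(\tilde s,S_t)$ has law $P_{b+qu}$. By (1), the reward is at least $W^*(b)-\varepsilon/2$. This is at least $W^*(d)-\varepsilon$, because $d$ and $b$ share a window. $\square$

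The backward step is the Blackwell garbling that makes $\mathcal V_\Phi$ monotone (Blackwell, 1953; Szpankowski, 2026), used here as a strategy.

## 4 How well a reversible world keeps time

**Theorem 3 (Nearby ages).** *Let $K$ be reversible.*

*(i) For every $n\ge2$,*
$$\rho(n,n+2)^2\le\frac{16\,(1+H/n)}{\log n}.\tag{2}$$

*(ii) If $K$ is also lazy, then for every $d\ge0$,*
$$\rho(d,d+1)\le\frac{e\sqrt{1+H}}{2(d+1)}.\tag{3}$$

*Proof sketch.* (i) Let a hidden fair bit decide whether the chain gets a two-step head start. The posterior of this bit is a reverse martingale, so at some time it barely moves along a step. By reversibility, the cost in relative entropy of retracing a step is the information lost in that step. The posterior therefore also stays put when a step is taken and then retraced. This forces it to be near $\frac12$. (ii) A complex perturbation of $K$ of size $\sqrt{p-1}$ still contracts $\ell^p(\pi)$, and Cauchy's estimate applies. Full proofs are in Appendix A. $\square$

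Inequality (2) is a quantitative relative of the zero–two law (Ornstein and Sucheston, 1970). The entropy difference lemma (Gao et al., 2022, Lemma 2.1) and Pinsker's inequality give $\rho(n,n+2)^2\le H/(2n)$, which is informative once $n\gtrsim H$. Bound (2) is informative once $n\gtrsim H/\log H$, and the high-girth graphs of Section 6 show that this order is optimal. Part (ii) is a discrete-time form of the $L^p$ analyticity of symmetric Markov semigroups (Liskevich and Perelmuter, 1995).

*Proof of the upper bounds in (R) and (L).* For (R), take $n=\lceil65\varepsilon^{-2}\log N/\log\log N\rceil$. For large $N$, the right side of (2) is at most $\varepsilon^2/4$. For $u\ge1$, apply (2) to $K^u$, which is reversible with the same $\pi$. With (1), this gives
$$\rho(b,b+2u)\le\rho(nu,nu+2u)\le\varepsilon/2\qquad(b\ge nu).$$
Theorem 2 with $q=2$ yields $O(\varepsilon^{-3}\log N/\log\log N)$ labels.

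For (L), summing (3) gives $\rho(b,b+u)\le e\sqrt{1+H}/(2n)$ when $b\ge nu$. Theorem 2 with $q=1$ and $n=\lceil e\sqrt{1+H}/\varepsilon\rceil$ yields at most $9\sqrt{1+H}/\varepsilon^2$ labels. $\square$

## 5 Local periods

Without reversibility, forecasts can oscillate for an arbitrarily long time, with different periods in different parts of the state space. Once each state is sampled at its own period, only a polynomial amount of motion remains.

**Theorem 4 (Local periods).** *Let $K$ be any world, and put $G=\{s:\pi(s)\ge N^{-2}\}$, so that $\pi(G)\ge1-1/N$. There are positive integers with $\ell_1+\dots+\ell_k\le N$, and a choice $\ell(s)\in\{\ell_1,\dots,\ell_k\}$ for each $s\in G$, such that*
$$\sum_{d\ge0}\big\|K^{d+\ell(s)}(s,\cdot)-K^d(s,\cdot)\big\|_1\le450N^8.\tag{4}$$

*Proof sketch.* The $\ell_i$ are the lengths of a maximal family of disjoint cycles that carry appreciable stationary flow. We bound the generating function of the differences in (4) on the unit circle. Away from the $\ell(s)$-th roots of unity, the bound comes from following a cycle. Near them, it comes from the fact that a polygon with $N$ vertices cannot be too round. A bounded rational function of low degree has Taylor coefficients of small $\ell^1$ norm. The full proof is in Appendix B. $\square$

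*Proof of the upper bound in (G).* Define the distance traveled by age $d$:
$$\Lambda(d)=\sum_{j<d}\ \sum_{s\in G}\pi(s)\big\|K^{j+\ell(s)}(s,\cdot)-K^j(s,\cdot)\big\|_1\le450N^8.$$
For an integer $L$ chosen below, use the stamp
$$\sigma(d)=\big(\lfloor N\Lambda(d)\rfloor,\ d\bmod L\big).\tag{5}$$
It has $O(N^9L)$ labels. On each label, play optimally for the smallest age $d_0$ with that label.

At true age $d$ and report $s$, the loss is at most $1$. It is also at most $\|K^d(s,\cdot)-K^{d_0}(s,\cdot)\|_1$. If $s\in G$ and $\ell(s)$ divides $L$, this difference telescopes in steps of $\ell(s)$. Such states therefore contribute at most $\Lambda(d)-\Lambda(d_0)<1/N$ in total. The whole loss is at most
$$2/N+\pi\{s\in G:\ \ell(s)\nmid L\}.\tag{6}$$

It remains to choose $L$. Call a prime *large* if it exceeds $\sqrt N$ and divides some $\ell_i$. Each $\ell_i$ has at most one large prime factor, counted with multiplicity. So the large primes sum to at most $N$, and the masses $m_p=\pi\{s\in G:p\mid\ell(s)\}$ sum to at most $1$.

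The product of the large primes is thus the order of a permutation of $N$ letters. By Landau (1903), the logarithm of the largest such order is $(1+o(1))\sqrt{N\log N}$. Hence
$$A:=\sum_{p\text{ large}}\log p\le(1+o(1))\sqrt{N\log N}.$$

Put $\varepsilon'=\varepsilon-2/N$. List the large primes by increasing $m_p/\log p$, and discard the longest initial segment with $\sum\log p\le\varepsilon'A$. By the ordering, the discarded primes have total mass at most $\varepsilon'$. The primes we keep have $\sum\log p\le(1-\varepsilon')A+\log N$.

Let $L$ be the product of the kept primes and, for every prime $p\le\sqrt N$, the largest power of $p$ not exceeding $N$. Then $\ell(s)\mid L$ unless a discarded prime divides $\ell(s)$, so (6) is at most $\varepsilon$. There are $O(\sqrt N/\log N)$ primes up to $\sqrt N$, so $\log L\le(1-\varepsilon')A+O(\sqrt N)$. $\square$

The stamp (5) does not depend on the decision. Nearly all of its length is spent on periods that are irrelevant to the state actually reported.

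**Corollary 1 (Reading the report).** *If the stamp may depend on the reported state as well as its age, then in every world $O(\log N)$ bits suffice to lose at most $2/N$, for all ages and all decisions.*

*Proof.* For $s\in G$, send $(\lfloor N\Lambda(d)\rfloor,\ d\bmod\ell(s))$, which takes $O(N^{10})$ values. The receiver plays for the smallest age consistent with $s$ and the label. All the telescoping sums lie between $d$ and the smallest age with the same value of $\lfloor N\Lambda\rfloor$, so their $\pi$-weighted total is below $1/N$. States outside $G$ add at most $1/N$. $\square$

## 6 Worlds that need long stamps

Let $D$ be uniform on a finite interval. If the rules $\xi_1,\dots,\xi_M$ lose at most $\varepsilon$ on average under some stamp, then
$$\mathbb E\max_{m\le M}W_{\xi_m}(D)\ge\mathbb E\,W^*(D)-\varepsilon.\tag{7}$$

Our examples may be periodic or reducible, with a specified stationary law $\pi>0$. Replacing $K$ by $(1-\eta)K+\eta\mathbf 1\pi^\top$ makes them ergodic and preserves both $\pi$ and reversibility. It changes every $W_\xi(d)$ by at most $\eta d$, so it costs arbitrarily little in (7). The lazy example is already ergodic.

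*Proof of the lower bound in (G).* We use cycles of prime length, as in Landau's problem and its applications to unary automata. Fix $c\in(0,1)$, put $y=c\sqrt{N\log N}$, and let $p_1<\dots<p_k$ be the primes in $(y/\log y,\,y]$. The prime number theorem gives
$$\sum_ip_i\sim c^2N,\qquad k\log p_1\sim y,\qquad k=o(y).$$
Let the world rotate $k$ disjoint cycles of lengths $p_1,\dots,p_k$, each of mass $1/k$. The decision is to guess the current state, so $W^*\equiv1$. Let $D$ be uniform on $\{0,\dots,\prod_ip_i-1\}$. Its residues modulo the $p_i$ are independent and uniform.

Fix a rule $\xi$. Let $q_i(j)$ be the probability that, on a uniform report from cycle $i$, it guesses the state $j$ steps ahead. Then $\sum_{j\bmod p_i}q_i(j)\le1$ and
$$kW_\xi(d)=\sum_iq_i(d\bmod p_i).$$
Since $p_1^{\,x}\le1+p_1x$ on $[0,1]$, independence gives
$$\mathbb E\,p_1^{\,kW_\xi(D)}\le\prod_i(1+p_1/p_i)\le2^k.$$
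Sum this over the $M$ rules and apply Jensen's inequality:
$$k\log p_1\cdot\mathbb E\max_mW_{\xi_m}(D)\le\log M+k\log2.$$
By (7), $\log M\ge(1-\varepsilon-o(1))\,y$. Finally let $c\uparrow1$. $\square$

*Proof of the lower bounds in (R) and (L).* For every $\Delta\ge3$ and $n\ge1$, there is a connected $\Delta$-regular graph with girth at least $8n$ and at most $4\Delta^{8n}$ vertices (Erdős and Sachs, 1963). Let the world hold with probability $h$, and otherwise move to a uniform neighbor. Put $v=(1-h)(1-2/\Delta)$, and let $D$ be uniform on $\{1,\dots,n\}$.

Fix an integer $0\le w\le n$. For each vertex $x$ and each $m\in\{0,\dots,n\}$, action $(x,m)$ pays $1$ if $|\operatorname{dist}(x,S_t)-m|\le w$, and $0$ otherwise.

Up to distance $3n$, the distance from $x$ evolves as it does on the infinite regular tree. There, from any level, the probability of never returning to that level is at least $v$. So each level is occupied at most $1/v$ times in expectation. When an action first wins, the distance is at most $2n$, and it stays at most $3n$ for the next $n$ steps. By the strong Markov property, $\sum_{d=1}^n(K^dr_a)(s)\le(2w+1)/v$ for every report $s$ and action $a$. The same bound follows for $\sum_{d=1}^nW_\xi(d)$, for every rule. Bounding the maximum in (7) by a sum gives
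$$M\ge\big(\mathbb E\,W^*(D)-\varepsilon\big)\frac{nv}{2w+1}.\tag{8}$$

For (R), take $h=0$, $\Delta=n^2$ and $w=0$. On report $s$ at age $d$, action $(s,d)$ wins unless the walk backtracks. Hence $W^*(d)\ge1-1/n$, and (8) gives $M\ge(1-\varepsilon-o(1))n$. The constraint $4n^{16n}\le N$ allows $n\asymp\log N/\log\log N$.

For (L), take $h=\frac12$ and $\Delta=3$, so $v=\frac16$. The distance from the report is a walk with steps $+1,0,-1$ of probabilities $\frac13,\frac12,\frac16$, except that a step $-1$ at level $0$ is replaced by $+1$. The expected number of replacements is at most $\frac16\cdot\frac1v=1$. Thus, for $d\le n$,
$$\mathbb E\big|\operatorname{dist}(S_{t-d},S_t)-\lfloor d/6\rfloor\big|\le\sqrt d+3\le4\sqrt n.$$
Take $w=\lceil8\sqrt n/(1-\varepsilon)\rceil$, which is at most $n$ for large $n$. Markov's inequality gives $W^*(d)-\varepsilon\ge(1-\varepsilon)/2$. By (8), $M\ge c_\varepsilon\sqrt n$ for some $c_\varepsilon>0$. The constraint $4\cdot3^{8n}\le N$ allows $n\asymp\log N$. $\square$

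**Conclusion.** A report can stay valuable for arbitrarily long, yet the number of states bounds how much of its age is needed. For fixed $\varepsilon$, the worst reversible world needs $(1+o(1))\log_2\log N$ bits, and laziness halves this. In the worst general world, a stamp of $R\sqrt{N\log N}$ nats, $0<R<1$, loses $1-R+o(1)$ of a unit reward.

## AI use statement

This paper, including its proofs, was produced by an AI system.

# Appendix

## A Deferred proofs for reversible worlds

### A.1 Proof of Theorem 3(i)

*A hidden head start.* Let $Z\sim\pi$, and let $B\in\{0,1\}$ be an independent fair bit. Draw $Y_0\sim K^{2B}(Z,\cdot)$, and continue $Y_1,Y_2,\dots$ with kernel $K$. The pair $(Z,Y_i)$ has law $\nu_i=\frac12(P_i+P_{i+2})$, and both its marginals are $\pi$. The posterior probability that $B=1$ is
$$\theta_i(z,y)=\frac{P_{i+2}(z,y)}{P_i(z,y)+P_{i+2}(z,y)},$$
which we set to $\frac12$ where the denominator vanishes.

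By the Markov property, $\theta_i(Z,Y_i)=\mathbb E[B\mid Z,Y_i,Y_{i+1},\dots]$ is a reverse martingale. Put
$$\delta_i=\mathbb E\big(\theta_i(Z,Y_i)-\theta_{i+1}(Z,Y_{i+1})\big)^2,\qquad J_i=I(Z;Y_i)-I(Z;Y_{i+1})\ge0.$$
Then $\sum_i\delta_i\le\operatorname{Var}B=\frac14$ and $\sum_iJ_i\le H$. So the numbers $\delta_i+\delta_{i+1}+J_i/(2H)$ sum to at most $1$, and we can fix $i<n$ with
$$\delta_i\le1/n,\qquad\delta_{i+1}\le1/n,\qquad J_i\le2H/n.$$

*Retracing a step.* Let $\alpha$ be the law of $(Z,Y_i,Y_{i+1})$, and let $\beta$ be the law of $(Z,Y_{i+2},Y_{i+1})$. By reversibility, on the support of $\alpha$,
$$\frac{\alpha(z,x,y)}{\beta(z,x,y)}=\frac{\nu_i(z,x)K(x,y)}{\nu_{i+1}(z,y)K(y,x)}=\frac{\nu_i(z,x)/(\pi(z)\pi(x))}{\nu_{i+1}(z,y)/(\pi(z)\pi(y))}.$$
Therefore $\mathrm{KL}(\alpha\|\beta)=J_i$.

The function $F(z,x,y)=|\theta_{i+2}(z,x)-\theta_{i+1}(z,y)|$ lies in $[0,1]$, and $\mathbb E_\beta F\le\sqrt{\delta_{i+1}}\le n^{-1/2}$. With $\lambda=\frac12\log n$, convexity gives $\mathbb E_\beta e^{\lambda F}\le1+e^\lambda\mathbb E_\beta F\le2$. The variational inequality for relative entropy now gives
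$$\lambda\,\mathbb E_\alpha F\le\mathrm{KL}(\alpha\|\beta)+\log\mathbb E_\beta e^{\lambda F}\le2H/n+\log2.$$
Also $\mathbb E_\alpha|\theta_i(z,x)-\theta_{i+1}(z,y)|\le\sqrt{\delta_i}\le n^{-1/2}$. The $(z,x)$-marginal of $\alpha$ is $\nu_i$, so the triangle inequality yields
$$\mathbb E_{\nu_i}|\theta_i-\theta_{i+2}|\le\frac1{\sqrt n}+\frac{4H/n+2\log2}{\log n}\le\frac{4(1+H/n)}{\log n}.\tag{9}$$

*From posteriors to distance.* Put
$$\gamma_j=\frac12\sum\frac{(P_{j+2}-P_j)^2}{P_j+P_{j+2}}.$$
Cauchy–Schwarz gives $\rho(j,j+2)^2\le\gamma_j$. Direct expansion gives
$$\mathbb E_{P_{j+2}}\theta_j=\tfrac12(1+\gamma_j),\qquad\mathbb E_{P_j}\theta_j=\tfrac12(1-\gamma_j).$$
Use the first identity with $j=i$ and the second with $j=i+2$. Since $P_{i+2}\le2\nu_i$,
$$\tfrac12(\gamma_i+\gamma_{i+2})=\mathbb E_{P_{i+2}}(\theta_i-\theta_{i+2})\le2\,\mathbb E_{\nu_i}|\theta_i-\theta_{i+2}|.$$
By (1), $\rho(n,n+2)^2\le\rho(i,i+2)^2\le\gamma_i$. Together with (9), this proves (2). $\square$

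### A.2 Proof of Theorem 3(ii)

Write $K=\frac12(I+T)$, where $T$ is stochastic and reversible. For complex $z$, put
$$K_z=K+z(I-K)=\tfrac{1+z}2I+\tfrac{1-z}2T.$$
Let $1<p\le2$ and $|z|\le\sqrt{p-1}$. For complex $a,b$,
$$\frac{|a+zb|^p+|a-zb|^p}2\le\big(|a|^2+(p-1)|b|^2\big)^{p/2}\le\frac{|a+b|^p+|a-b|^p}2.\tag{10}$$
The first step uses concavity and the parallelogram law. The second is the two-point hypercontractive inequality (Bonami, 1970). It extends from real to complex functions because the two-point noise operator is positive.

Given $f:\mathcal S\to\mathbb C$, put $a=\frac12(f(x)+f(y))$ and $b=\frac12(f(x)-f(y))$. Jensen's inequality gives
$$\|K_zf\|_{p,\pi}^p\le\sum_{x,y}\pi(x)T(x,y)\,|a+zb|^p.$$
The weights are symmetric, and exchanging $x$ with $y$ changes the sign of $b$. So (10) shows that $\|K_zf\|_{p,\pi}\le\|f\|_{p,\pi}$. Cauchy's estimate for the derivative of $z\mapsto K_z^{d+1}f$ at $0$ then gives
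$$(d+1)\,\|K^d(I-K)f\|_{p,\pi}\le\|f\|_{p,\pi}/\sqrt{p-1}.$$

Take $f=\mathbf 1_{\{s\}}/\pi(s)$ and $p-1=1/(1+\log(1/\pi(s)))$. Then $\|f\|_{p,\pi}\le e$, and $K^df=K^d(s,\cdot)/\pi$ by reversibility. Since $\|\cdot\|_{1,\pi}\le\|\cdot\|_{p,\pi}$,
$$\|K^d(s,\cdot)-K^{d+1}(s,\cdot)\|_1\le\frac{e\sqrt{1+\log(1/\pi(s))}}{d+1}.$$
Average over $s\sim\pi$ and use concavity of the square root. $\square$

## B Deferred proofs for local periods

### B.1 A polygon bound

Dmitriev and Dynkin (1946) locate the eigenvalues of a stochastic matrix by studying the convex hull of an eigenvector's entries. We adapt their idea to approximate eigenvectors. For matrices, $\|\cdot\|_\infty$ is the largest $\ell^1$ norm of a row.

**Lemma 1.** *If $T$ is a stochastic matrix on at most $N$ states and $0<|\theta|\le1/N$, then $\|(e^{i\theta}I-T)^{-1}\|_\infty\le71N/|\theta|$.*

*Proof.* By conjugation, assume $\theta>0$. Suppose $\|e^{i\theta}u-Tu\|_\infty\le1$, and put $U=\|u\|_\infty$. It suffices to show that $U\le71N/\theta$, since scaling then also gives invertibility. We may assume $U\ge28/\theta$.

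Let $h(\phi)=\max_x\operatorname{Re}(e^{-i\phi}u(x))$ be the support function of the convex hull of the entries of $u$. The entries of $Tu$ lie in this hull, so
$$g(\phi):=h(\phi)-h(\phi-\theta)\ge-1.$$
As $g$ has mean zero, $\int_0^{2\pi}|g|\le4\pi$.

The function $h$ is $U$-Lipschitz and equals $U$ at some $\phi_0$. From $g\ge-1$ we get $h(\phi_0+m\theta)\ge U-m$. Every angle is within $\theta/2\le\frac12$ of such a point with $0\le m\le7/\theta$. Hence $h\ge U/2-7/\theta\ge U/4$ everywhere.

Split the circle into at most $N$ arcs, one for each vertex $u_j$ of the hull, on which $h(\phi)=\operatorname{Re}(e^{-i\phi}u_j)$. Then $|u_j|\ge U/4$. If arc $j$ has length $l_j$, then on a subarc of length $(l_j-\theta)_+$ the function $g$ is a sinusoid of amplitude $2|u_j|\sin(\theta/2)\ge U\theta/7$.

Every interval $I$ of length at most $2\pi$ satisfies $\int_I|\sin|\ge|I|^2/20$. Also $\sum_j(l_j-\theta)_+\ge2\pi-N\theta\ge5$. By Cauchy–Schwarz,
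$$4\pi\ge\frac{U\theta}{140}\sum_j(l_j-\theta)_+^2\ge\frac{25\,U\theta}{140N}.$$
This gives $U\le71N/\theta$. $\square$

### B.2 Proof of Theorem 4

*Choosing the periods.* The flow $Q(x,y)=\pi(x)K(x,y)$ has equal inflow and outflow at each state. Repeatedly subtract the largest possible constant flow along a simple directed cycle, with loops allowed. Each subtraction removes an edge, so $Q$ is a sum of at most $N^2$ cycle flows.

Call an edge *heavy* if $Q(x,y)\ge N^{-4}$, and call a simple path or cycle heavy if all its edges are. Each $s\in G$ carries flow at least $N^{-2}$, so it lies on a heavy cycle.

Choose a maximal family of vertex-disjoint heavy cycles $C_1,\dots,C_k$. Their lengths $\ell_i$ sum to at most $N$. By maximality, a heavy cycle through $s$ meets some $C_i$ at a state $x_0$. Put $\ell(s)=\ell_i$. There is then a heavy path, possibly empty, from $s$ to $x_0$.

Fix $s\in G$ and write $\ell=\ell(s)$. Let $\Gamma(z)$ be row $s$ of $(I-zK)^{-1}$, so that $\Gamma(z)=\sum_dz^dK^d(s,\cdot)$ for $|z|<1$. By ergodicity, its only pole in the closed unit disc is a simple one at $1$. We claim that
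$$\|(1-z^\ell)\Gamma(z)\|_1\le71N^6\qquad(|z|=1).\tag{11}$$
Write $z^\ell=e^{i\theta}$ with $|\theta|\le\pi$. By continuity, we may assume $\theta\ne0$.

*Near a root of unity.* Suppose $|\theta|\le1/N$. Apply Lemma 1 to $T=K^\ell$ in the identity
$$(I-zK)^{-1}=(I-z^\ell K^\ell)^{-1}\sum_{j<\ell}z^jK^j.$$
This gives $\|\Gamma(z)\|_1\le71N\ell/|\theta|$. Since $|1-z^\ell|\le|\theta|$, (11) follows.

*Away from the roots of unity.* Suppose $|\theta|>1/N$. Let $\tau\ge0$ be the hitting time of $s$, and let $\tau^+\ge1$ be the return time. Put $u(x)=\mathbb E_xz^\tau$ and $F=\mathbb E_sz^{\tau^+}$. Then $|u|\le1$ and $u(s)=1$. Moreover, $u-zKu$ vanishes off $s$ and equals $1-F$ at $s$. By stationarity,
$$\mathcal E:=\sum_{x,y}Q(x,y)|u(x)-zu(y)|^2=2\operatorname{Re}\sum_x\pi(x)\overline{u(x)}\,(u-zKu)(x)=2\pi(s)\operatorname{Re}(1-F).$$

Along a heavy path or cycle with $m\le N$ edges from $x$ to $y$, telescoping and Cauchy–Schwarz give
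$$|u(x)-z^mu(y)|\le\eta,\qquad\eta:=\sqrt{N^5\mathcal E}.$$
The path from $s$ to $x_0$ gives $1-|u(x_0)|\le\eta$. The cycle $C_i$ gives $|u(x_0)|\,|1-z^\ell|\le\eta$. Since $|1-z^\ell|\le2$, these imply $|1-z^\ell|\le3\eta$. Therefore
$$\pi(s)\,|1-F|\ge\frac{\mathcal E}2\ge\frac{|1-z^\ell|^2}{18N^5}.$$

Splitting a trajectory at its first return to $s$ gives
$$(1-F)\,\Gamma(z)=\mathbb E_s\sum_{d<\tau^+}z^d\,\mathbf 1_{\{S_d\}}.$$
This holds inside the disc, and by continuity at our $z$. By Kac's formula, the right side has $\ell^1$ norm at most $\mathbb E_s\tau^+=1/\pi(s)$. Hence $\|\Gamma(z)\|_1\le18N^5/|1-z^\ell|^2$. Since $|1-z^\ell|\ge1/(2N)$, (11) follows in this case too.

*From the circle to the coefficients.* Let $f=\sum_df_dz^d$ be a ratio of polynomials of degree at most $m$, with no pole in the closed unit disc. Hardy's inequality applied to $f'$ (Duren, 1970, Chapter 3), followed by the lemma of Spijker (1991), gives
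$$\sum_{d\ge1}|f_d|\le\frac12\int_0^{2\pi}|f'(e^{i\phi})|\,d\phi\le\pi m\max_{|z|=1}|f(z)|.$$
Boyd and Doyle (1987) prove an inequality of the same kind for linear systems.

Each entry of $(1-z^\ell)\Gamma(z)$ is such a function, with $m=2N$. In entry $y$, the coefficient of $z^{d+\ell}$ is $K^{d+\ell}(s,y)-K^d(s,y)$. Summing over the at most $N$ entries and using (11), the left side of (4) is at most
$$N\cdot2\pi N\cdot71N^6\le450N^8.\qquad\square$$

## C Concluding remarks and open problems

Theorem 1 gives the leading term of $\log M_\varepsilon(N)$ in (G), and the order of $M_\varepsilon(N)$ for fixed $\varepsilon$ in (R) and (L).

**Open problems.** (1) The dependence on $\varepsilon$ in (R) and (L). Our upper bounds carry factors $\varepsilon^{-3}$ and $\varepsilon^{-2}$, which the lower bounds do not match. (2) The best exponent in (4), which we have not tried to optimize. (3) The length of trajectory needed to learn a near-optimal stamp when $K$ is unknown.
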